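# Rewinding Orbital MCMC: An Optimal Acceptance Test for Arbitrary Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neklyudov and Welling showed that any diffeomorphism can serve as an MCMC proposal if it is accepted with a probability equal to the infimum of the density ratio over its orbit. This infimum generally cannot be computed, and it is often zero. We remove it by changing the move made after a rejection. For every nonsingular bijection, the resulting kernel preserves the target and accepts with the Metropolis-Hastings-Green (MHG) probability, the largest that invariance allows. It needs at most two density evaluations per step on average, yet it travels along the orbit at exactly the speed of the infimum test. We then prove a matching lower bound. On aperiodic orbits, consider any exact algorithm that queries the target along the orbit and uses at most $C$ applications of the map on average, whatever the target. Near any given target, it can guarantee at most $C/2$ times the speed of the infimum test. Iterating our kernel attains this bound.

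## 1 Introduction

Many successful MCMC algorithms obtain their proposals from a deterministic map, such as a Hamiltonian integrator (Duane et al., 1987). The MHG test corrects such a map when it is an involution (Tierney, 1998; Neklyudov et al., 2020). For a general bijection $f$, Neklyudov and Welling (2020, Theorem 1) derived the *escaping orbital kernel*, whose acceptance probability $g(x)$ is an infimum over the orbit of $x$. They identify the evaluation of this infimum as the main obstacle to using it.

Other exact methods avoid the infimum by treating $f$ and $f^{-1}$ symmetrically. One can choose the direction at random (Andrieu et al., 2020, Remark 5), or keep it in the state, as lifted chains do (Gustafson, 1998; Diaconis et al., 2000). One can also reweight a finite window of the orbit (Neal, 1994; Neklyudov and Welling, 2020; Thin et al., 2021). These constructions give up the distinctive feature of the escaping kernel, its net motion along the orbit.

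We derive a kernel that keeps this motion, accepts more often, and has finite cost (Section 3). The table compares the kernels on aperiodic orbits. Here $a\ge g$ is the MHG probability, $\bar g$ is the mean of $g$, and speed is the mean displacement along the orbit.

| Kernel | Probability of moving to $f(x)$ | Evaluations per step | Speed |
|---|---|---|---|
| Escaping | $g(x)$ | the whole orbit | $\bar g$ |
| Random direction, or lifted (averaged over the direction) | $a(x)/2$ | $1$ | $0$ |
| Rewinding (this paper) | $a(x)$ | $2-\bar g$ on average | $\bar g$ |

In Section 4 we show that the acceptance probability, the constant $2$ and the guaranteed speed are all optimal. Section 5 gives examples.

## 2 Background

### 2.1 Escaping orbital kernel

Let $X$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. Unmarked integrals are taken with respect to $\lambda$, and $\|\cdot\|$ is the norm of $L^1(\lambda)$. Let $f$ be a Borel bijection that is *nonsingular*, meaning that $f$ and $f^{-1}$ preserve null sets. Fix a version $J:X\to(0,\infty)$ of its Jacobian $d(\lambda\circ f)/d\lambda$, and put
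$$(Sh)(x)=h(f(x))J(x),\qquad\text{so that}\qquad \int_A Sh=\int_{f(A)}h .$$
The operator $S$ is an invertible, order-preserving isometry of $L^1(\lambda)$. For a diffeomorphism, $S^kh(x)=h(f^k(x))\,|\partial f^k/\partial x|$. A set $A$ is *invariant* if $f(A)=A$, and a density $q$ is invariant if $Sq=q$.

A *target* is a function $p\ge0$ with $0<\int p<\infty$. Its normalized measure is $\pi$. Define
$$w_k=\frac{S^kp}{p},\qquad a=\min\{1,w_1\},\qquad g=\inf_{k\in\mathbb Z}w_k,\qquad \gamma_p=\inf_{k\in\mathbb Z}S^kp,\qquad \bar g(p)=\int g\,d\pi=\frac{\int\gamma_p}{\int p}.$$
Note that $S\gamma_p=\gamma_p\le p$.

An *orbital kernel* draws an integer $N$ given $x$ and moves to $f^N(x)$. Expectations are taken with $x\sim\pi$. If $\mathbb E|N|<\infty$, the *speed* of the kernel is $v=\mathbb EN$. For deterministic measure-preserving moves, this is the index studied by Le Maître (2018).

The escaping kernel takes $N=1$ with probability $g(x)$ and $N=0$ otherwise. Theorem 1 of Neklyudov and Welling (2020) states that it preserves $\pi$. Its speed is $\bar g$.

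### 2.2 Directions and slices

The random-direction kernel $K_{\rm dir}$ takes $N=\pm1$ with probabilities $\frac12\min\{1,w_{\pm1}\}$, and otherwise stays. The diffusing kernel $K_{\rm diff}$ of Neklyudov and Welling, with the constant they work with, uses the smaller probabilities $w_{\pm1}/(2\sup_kw_k)$. Both are reversible. The lifted chain keeps its direction until a rejection, so it is a reversible move followed by a flip of the direction.

On aperiodic orbits, $N$ is symmetric under any reversible move, even one on an extended space. Speeds add under composition. Hence compositions of reversible moves with integrable jumps have speed zero.

We will also use the slice representation of the target (Neal, 2003). The map
$$\tilde f(x,u)=\big(f(x),\,u/J(x)\big)\tag{1}$$
preserves $\mu=\lambda\otimes du$ on $X\times(0,\infty)$, by the substitution $u'=u/J(x)$. This is the extension of Maharam (1964). In MCMC it corresponds to reusing one uniform variable across several tests (Neal, 2020; see Bou-Rabee, 2026, for recent mixing bounds).

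## 3 Rewinding orbital kernel

### 3.1 Derivation of the acceptance test

If a rejection leaves the chain at $x$, then $g$ is the largest valid test (Neklyudov and Welling, 2020, Corollary 1). An improvement must therefore change the rejection move.

Consider the region $\Omega=\{(x,u):0<u<p(x)\}$. Each orbit of $\tilde f$ meets $\Omega$ in runs of consecutive points, and the MHG test rejects exactly at the last point of a run. Nothing is mapped to the first point of that run. We restore the balance by sending the last point to the first.

Explicitly, draw $U\sim\mathrm{Uniform}(0,1)$ and set
$$N=\begin{cases}1,& w_1(x)>U,\\[2pt] -\min\{m\ge0:\ w_{-m-1}(x)\le U\},& w_1(x)\le U.\end{cases}\tag{2}$$
The weights are computed in the order $w_1,w_{-1},w_{-2},\dots$ until $N$ is known. Each costs one *evaluation*, consisting of one application of $f$ or $f^{-1}$, one Jacobian and one density value.

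**Theorem 1 (Rewinding orbital kernel).** *Let $f$ be any nonsingular bijection and $p$ any target. For $\pi$-almost every $x$, the jump (2) is finite almost surely. It defines the kernel*
$$R(x,\cdot)=a\,\delta_{f(x)}+\sum_{m\ge0}\big[(b_m-a)_+-(b_{m+1}-a)_+\big]\,\delta_{f^{-m}(x)},\qquad b_m=\min_{0\le j\le m}w_{-j},$$
*with all coefficients evaluated at $x$. This kernel has the following properties.*

1. *It preserves the target: $\pi R=\pi$.*
2. *It accepts $f(x)$ with the MHG probability $a(x)\ge g(x)$.*
3. *The expected number of evaluations is exactly $2-\bar g$.*
4. *For every invariant set $A$, $\mathbb E[N\mathbf 1_A(x)]=\int_Ag\,d\pi$. In particular, its speed is $\bar g$.*

*Proof.* See Appendix A.1. ∎

For an involution, $w_{-1}=w_1$ almost everywhere, so $R$ is the MHG kernel. If $f$ preserves $p$, then $R$ simply applies $f$. If the orbits are aperiodic and $\bar g>0$, then $R$ is not a composition of reversible orbital moves with integrable jumps, by Section 2.2.

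The closest earlier construction is the lifted chain with the persistent uniform variable of Neal (2020). One step of $R$ amounts to starting that chain in the forward direction and stopping it when it next points forward. In this light, part 3 is an instance of the return-time formula of Kac (1947). The difference is that $R$ redraws $U$ before every forward proposal and never while moving backward. This asymmetry produces the speed $\bar g$ without evaluating the infimum.

### 3.2 Convergence on a single orbit

Let $(x_t)$ be the chain with kernel $R$, let $N_t$ be its jump from $x_t$, and let $\mathcal I$ be the $\sigma$-field of invariant sets. For an invariant kernel $K$, a centered $h\in L^2(\pi)$ and $0\le\beta<1$, write
$$\mathrm{var}_\beta(h,K)=\langle h,h\rangle_\pi+2\sum_{t\ge1}\beta^t\langle h,K^th\rangle_\pi$$
for the discounted asymptotic variance.

**Theorem 2 (Convergence on a single orbit).** *Assume $p>0$.*

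1. *For $x_0\sim\pi$ and $h\in L^1(\pi)$, almost surely*
$$\frac1t\sum_{s<t}h(x_s)\to\mathbb E_\pi[h\mid\mathcal I](x_0),\qquad \frac1t\sum_{s<t}N_s\to\mathbb E_\pi[g\mid\mathcal I](x_0).$$
*Where $\sum_kw_k(x_0)<\infty$, the first limit is the average of $h(f^k(x_0))$ with weights proportional to $w_k(x_0)$.*
2. *For almost every $x_0$ of period $T$, put $\omega_i=w_i(x_0)/\sum_{j=0}^{T-1}w_j(x_0)$. Then*
$$\Big\|\frac1t\sum_{s<t}R^s(x_0,\cdot)-\sum_{i=0}^{T-1}\omega_i\delta_{f^i(x_0)}\Big\|_{\rm TV}\le\frac1{t\,\min_i\omega_i}.$$
3. *For all centered $h\in L^2(\pi)$ and $0\le\beta<1$,*
$$\mathrm{var}_\beta(h,R)\le\mathrm{var}_\beta(h,K_{\rm dir})\le\mathrm{var}_\beta(h,K_{\rm diff}).$$

*Proof.* See Appendix A.2. ∎

Thus a single kernel produces the limiting orbit weights of Theorems 2 and 3 of Neklyudov and Welling. Their two kernels move only where $\inf_kw_k>0$ and $\sup_kw_k<\infty$, respectively. Neither condition is needed here.

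### 3.3 Practical algorithm

As usual, we change orbits by resampling an auxiliary variable. The weights below are those of the joint density $p(x)p(y\mid x)$.

```
Algorithm 1: Orbital MCMC (rewinding)
input: density p(x); density and sampler for p(y|x); bijection f(x,y)
for each iteration:
    sample y ~ p(y|x) and U ~ Uniform(0,1);  z ← (x,y)
    if w_1(z) > U:
        z ← f(z)
    else:
        m ← 0
        while w_{-m-1}(z) > U:  m ← m+1
        z ← f^{-m}(z)
    x ← first component of z;  record x
```

A hard limit on the cost can be imposed without bias. We use a random position in a window, as in the windowed methods above.

**Proposition 1 (Exact truncation).** *Fix $L\ge1$ and draw $d$ uniformly from $\{0,\dots,L\}$. In (2), reject automatically if $d=L$, and stop rewinding after at most $d$ steps. This kernel preserves $\pi$. It never uses more than $L$ evaluations, and it uses at most two on average. It accepts with probability $\frac L{L+1}a(x)$. Among invariant orbital kernels with $|N|\le L$, no larger factor than $\frac L{L+1}$ is possible for all $f$ and $p$.*

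*Proof.* See Appendix A.4. ∎

### 3.4 Proposals without an inverse

Invariance and the cost bound extend to an arbitrary proposal kernel $Q^+$, such as a non-invertible map. Choose a backward kernel $Q^-$. Let $\Lambda$ be the minimum of the two measures $\pi(dx)Q^+(x,dy)$ and $\pi(dy)Q^-(y,dx)$, and let $\alpha^+$ and $\alpha^-$ be its densities with respect to them.

Make one $Q^+$-proposal, and output it with probability $\alpha^+$. Otherwise, start from $x$ and make successive $Q^-$-moves, each tested with $\alpha^-$, until one is rejected. Then output the current point. This is the lifted chain of Turitsyn et al. (2011) and Andrieu and Livingstone (2021), observed at its returns to the forward direction.

**Proposition 2 (Arbitrary proposals).** *This procedure preserves $\pi$ and makes at most two proposals on average. If $Q^-(y,\cdot)$ is the conditional law of $x$ given $y$ under $\pi(dx)Q^+(x,dy)$, its acceptance rate is $1-\|\pi Q^+-\pi\|_{\rm TV}$. No invariant procedure outputs the proposal more often.*

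*Proof.* See Appendix A.5. ∎

## 4 Optimality of the rewinding kernel

We first compare $R$ with kernels that may use complete knowledge of the target.

**Proposition 3 (Maximal acceptance and speed).** *Every $\pi$-invariant Markov kernel $K$ satisfies $K(x,\{f(x)\})\le a(x)$ for $\pi$-almost every $x$. Every invariant orbital kernel with $N\le1$ and $\mathbb E|N|<\infty$ has speed at most $\bar g$.*

*Proof.* See Appendix A.4. ∎

Longer jumps seem to offer a way around the infimum. Suppose that $f$ preserves a probability density $q$ and that $p/q$ is bounded. The jump $N=\min\{k\ge1:w_k>U\}$ is the first-return time of $\tilde f$ to $\Omega$. It preserves $\pi$ and has speed at least $1$, however small $\bar g$ is. But its cost is not controlled. For ergodic $f$ and $p=q\mathbf 1_A$, Kac's formula gives $\mathbb EN=1/\int_Aq$. We ask whether some other algorithm can skip the regions of low density while keeping its cost bounded.

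Fix $f$. An *orbital rule* is a measurable randomized algorithm that receives $x$, adaptively queries values $p(f^k(x))$ of the unnormalized target, and returns a jump $N$. It may use any information about $f$ and $x$, but has no other access to $p$.

- The rule is *exact* if, for every target, it halts almost surely when $x\sim\pi$ and preserves $\pi$.
- It has *budget* $C$ if $\mathbb E|N|\le C$ for every target.

The second condition holds whenever the rule reaches its output with at most $C$ applications of $f^{\pm1}$ on average. We write $v(p)$ for the speed on the target $p$.

**Theorem 3 (The infimum is the optimal guaranteed speed).** *Suppose that almost no point of $f$ is periodic. Every exact orbital rule with budget $C$ has the following properties.*

1. *For every target, $\mathbb E|N|+|v(p)|\le C$.*
2. *For every target $p$ and every $0<\delta\le\frac12$, there is a set $A$ with $\pi(A)\le\delta$ such that the target $p'=\gamma_p\mathbf 1_A+p\mathbf 1_{X\setminus A}$ satisfies $\gamma_{p'}=\gamma_p$ and*
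$$|v(p')|\le\frac C2\,\bar g(p')+\delta .$$

*Conversely, applying $R$ an independent random number of times with mean $C/2$ is an exact rule with budget $C$. Its speed is $\frac C2\bar g(p)$ on every target.*

*Proof.* See Appendices A.6 and A.7. ∎

The target $p'$ is within $\delta$ of $p$ in relative $L^1$ distance, and $\bar g(p)\le\bar g(p')\le\bar g(p)/(1-\delta)$. The rewinding kernel is therefore minimax optimal, with the exact constant, among small perturbations of any target that keep its orbit infima fixed.

A perturbation is necessary in part 2. Take $f(x,i)=(x+\theta,1-i)$ on two copies of the circle $\mathbb R/\mathbb Z$, with $\theta$ irrational, and let $p=\mathbf 1\{i=0\}$. Then $\bar g=0$, whereas rewinding along $f^2$ has budget $4$ and speed $2$.

**Corollary 1 (Two evaluations are necessary).** *If in addition $f$ preserves a probability density, then every exact rule that accepts $f(x)$ with probability at least $g(x)$ has budget at least $2$.*

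*Proof.* For the invariant target, $g=1$, so $N=1$. Apply part 1 of Theorem 3. ∎

The idea behind Theorem 3 is as follows. Glue two targets together along long stretches of the orbits. Deep inside each stretch the rule behaves as before, but its net flux must be constant along an orbit. Any mismatch between the two fluxes is therefore carried by long jumps, which use up budget. We compare this extra cost with the concavity of the worst-case cost, in the spirit of the extremal-function method of Burkholder (1984).

## 5 Examples

**Translations.** Let $f(x)=x+\varepsilon$ on $\mathbb R$, and let $p$ be positive and unimodal. Then $g=0$ and the escaping kernel never moves. Start $R$ at a point of maximal weight, and index the orbit from there. The first rejection occurs at $i\ge0$ with probability $w_i-w_{i+1}$, at a level that is uniform between these two weights. The chain rewinds to the left end of that slice and climbs back without rejection. Each excursion thus visits every point of one slice exactly once, and the slice heights are independent and uniform.

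**High dimension.** Take a rotation with dense orbits on the $n$-dimensional torus of angles, with the uniform probability as $\lambda$. Let $p(x)=\prod_i(1+\varepsilon\cos x_i)$ with $\varepsilon=1/(2\sqrt n)$. The escaping kernel has acceptance rate $(1-\varepsilon)^n\le e^{-\sqrt n/2}$. The acceptance rate of $R$ is
$$1-\tfrac12\|p-Sp\|\ \ge\ 1-\|p-1\|\ \ge\ 1-\sqrt{(1+\varepsilon^2/2)^n-1}\ >\ 0.63 .$$

**Rough periodic orbits.** Let the weights alternate $1,2,1,2,\dots$ on an orbit of even period $T$. By Theorem 2, the time average of $R$ has error at most $3T/(2t)$.

Now consider $K_{\rm dir}$, or the lifted chain with independent uniform variables. The displacement is a centered additive functional of a finite irreducible chain (parity and direction) that does not depend on $T$. Its second moment after $t$ steps is therefore $O(t)$. The points at distance at least $T/4$ carry mass at least $1/3$. By Chebyshev's inequality, these chains need order $T^2$ steps to reach error $1/6$, while $R$ needs at most $9T$.

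## 6 Conclusion

Once rejections are allowed to rewind the orbit, the MHG test is valid for every nonsingular bijection, at an average cost of at most two evaluations. The infimum of Neklyudov and Welling no longer has to be computed. It reappears as the speed of the chain, and it determines the best speed that any exact rule of bounded cost can guarantee. Our optimality results concern acceptance, cost and speed. We do not claim a general variance ordering against lifted chains or against the escaping kernel.

## A Proofs

### A.1 Rewinding kernel

Normalize $\int p=1$. If $x\sim\pi$, then $z=(x,Up(x))$ has law $\mu|_\Omega$. By (1), $\tilde f^k(z)\in\Omega$ if and only if $U<w_k(x)$. The *run* of $z\in\Omega$ is the largest interval of integers $k$ that contains $0$ and on which $\tilde f^k(z)\in\Omega$.

Let $E$ be the set of points with run $(-\infty,0]$. For $k\ge0$, the points with run $(-\infty,k]$ form the set $\tilde f^{-k}(E)$. These sets are disjoint, have equal measure, and lie in $\Omega$. Since $\mu(\Omega)=1$, they are null. The same argument applies to runs $[-k,\infty)$.

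Let $E_n$ be the set of points with run $\{0,\dots,n-1\}$, and let $\Omega_\infty$ be the set with run $\mathbb Z$. Up to a null set,
$$\Omega=\Omega_\infty\ \sqcup\ \bigsqcup_{n\ge1}\ \bigsqcup_{j=0}^{n-1}\tilde f^j(E_n).$$
Also up to a null set, $\Omega_\infty=\{0<u<\gamma_p(x)\}$. Hence $\mu(\Omega_\infty)=\bar g$ and $\sum_nn\,\mu(E_n)=1-\bar g$.

On $\Omega_\infty$, and on $\tilde f^j(E_n)$ for $j<n-1$, we have $N=1$ and one evaluation is used. On $\tilde f^{n-1}(E_n)$ we have $N=-(n-1)$, and the $n+1$ weights $w_1,w_{-1},\dots,w_{-n}$ are evaluated. In particular, $N$ is finite almost surely.

The map $z\mapsto\tilde f^N(z)$ sends $\Omega_\infty$ onto itself and permutes the $n$ sets $\tilde f^j(E_n)$ cyclically. On each piece it is a power of $\tilde f$, so it preserves $\mu|_\Omega$. Projecting to $X$ proves part 1.

The proposal is accepted when $U<a$, and for $m\ge0$ the event $N\le-m$ is $a\le U<b_m$. This proves part 2 and the formula for $R$.

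The expected number of evaluations is
$$\mu(\Omega_\infty)+\sum_n\big[(n-1)+(n+1)\big]\mu(E_n)=\bar g+2(1-\bar g),$$
which proves part 3. Since $|N|$ is at most the number of evaluations, $N$ is integrable.

Finally, let $A$ be invariant. Then $A\times(0,\infty)$ meets the $n$ sets $\tilde f^j(E_n)$ in equal measure, and the values of $N$ on them sum to zero. Only $\Omega_\infty$ contributes to $\mathbb E[N\mathbf 1_A]$, and it contributes $\int_A\gamma_p$. This proves part 4. ∎

### A.2 Convergence on a single orbit

*Part 1.* Let $\psi(x,N)$ be $h(x)$ or $N$. By Birkhoff's theorem, $t^{-1}\sum_{s<t}\psi(x_s,N_s)$ converges almost surely and in $L^1$ to a shift-invariant limit $\Xi$. Put $\xi(x_0)=\mathbb E[\Xi\mid x_0]$. By the Markov property and martingale convergence,
$$\xi(x_t)=\mathbb E[\Xi\mid x_0,N_0,\dots,N_{t-1}]\to\Xi\quad\text{in }L^1 .$$
By stationarity, $\mathbb E|\xi(x_t)-\Xi|$ does not depend on $t$. Therefore $\Xi=\xi(x_0)=\xi(x_1)$ almost surely. Since $a>0$, it follows that $\xi\circ f=\xi$ almost everywhere.

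The chain never enters or leaves an invariant set $A$, so $\int_A\xi\,d\pi=\mathbb E[\psi(x_0,N_0)\mathbf 1_A(x_0)]$. Together with part 4 of Theorem 1, this identifies both limits.

On the invariant set where $W=\sum_kS^kp$ is finite, take $h\ge0$ and put $\bar h=\sum_kS^k(ph)/W$. This is the stated weighted average, and it is constant on orbits. For an invariant subset $A$, a change of variables and $SW=W$ give
$$\int_Ap\bar h=\sum_k\int_A\frac{S^{-k}p}{W}\,ph=\int_Aph .$$
Thus $\bar h=\mathbb E_\pi[h\mid\mathcal I]$ there. General $h$ follows by linearity.

*Part 2.* On the set of points of period $T$, the map $f^T$ is the identity, so its Jacobian is $1$ almost everywhere. On almost every such orbit, $R$ is therefore the rewinding kernel for the shift on $\mathbb Z/T\mathbb Z$ with target $\omega$. Part 1 gives $Z_t/t\to T\omega_{\min}$ from every starting point, where $Z_t=\sum_{s<t}N_s$.

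Since $N_s\le1$, the process $Z_t$ hits every positive integer. Let $\tau_j$ be its hitting time of $jT$. The increments of $\tau_j$ are independent and identically distributed, and $\tau_j/j\to1/\omega_{\min}$. Hence $\mathbb E\tau_1=1/\omega_{\min}$. By time $\tau_1$ the chain has visited the entire orbit.

Draw an independent point with law $\omega$, and let $\tau\le\tau_1$ be its hitting time. Then $x_{\tau+s}\sim\omega$ for every $s\ge0$. For any set $A$, the sums $\sum_{s<t}\mathbf 1_A(x_s)$ and $\sum_{s<t}\mathbf 1_A(x_{\tau+s})$ differ by at most $\tau$. Taking expectations proves the bound.

*Part 3.* We use the standard comparison of Dirichlet forms (see Peskun, 1973; Tierney, 1998; Bierkens, 2016). Let $\mathcal E_K(e)=\frac12\mathbb E(e(x_1)-e(x_0))^2$ for one stationary step of $K$. The accepted moves alone give
$$\mathcal E_R(e)\ge\tfrac12\int a\,(e\circ f-e)^2\,d\pi=\mathcal E_{K_{\rm dir}}(e)\ge\mathcal E_{K_{\rm diff}}(e).$$

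Suppose that $\mathcal E_K\ge\mathcal E_{K'}$ and that $K'$ is reversible. Put $e=(I-\beta K)^{-1}h$. Since $\langle e,(I-\beta K)e\rangle_\pi=(1-\beta)\langle e,e\rangle_\pi+\beta\mathcal E_K(e)$, and likewise for $K'$,
$$\begin{aligned}\langle h,e\rangle_\pi&=2\langle h,e\rangle_\pi-\langle e,(I-\beta K)e\rangle_\pi\\&\le2\langle h,e\rangle_\pi-\langle e,(I-\beta K')e\rangle_\pi\le\langle h,(I-\beta K')^{-1}h\rangle_\pi .\end{aligned}$$
The last step holds because $I-\beta K'$ is self-adjoint and positive definite. The claim follows from $\mathrm{var}_\beta(h,K)=2\langle h,e\rangle_\pi-\langle h,h\rangle_\pi$. ∎

### A.3 Flux along an orbit

Consider an invariant orbital kernel with $\mathbb E|N|<\infty$. Put $F_n(x)=p(x)\,\mathbb P(N=n\mid x)$. For $n\ge1$ define
$$G_n=\sum_{i=0}^{n-1}S^{-i}F_n,\qquad G_{-n}=\sum_{i=1}^nS^iF_{-n}.$$
These are the densities of mass carried across the edge from $x$ to $f(x)$ by jumps $n$ and $-n$. The *flux* and the *total transport* are
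$$\phi=\sum_{n\ne0}\operatorname{sgn}(n)\,G_n,\qquad D=\sum_{n\ne0}\|G_n\| .$$

**Lemma 1 (Conservation of flux).** *We have $\|\phi\|\le D=\mathbb E|N|\int p$, $\ \int\phi=v\int p$, and $S\phi=\phi$ almost everywhere.*

*Proof.* The first two claims follow from $\int G_n=|n|\int F_n$. Telescoping gives $(I-S^{-1})\operatorname{sgn}(n)G_n=F_n-S^{-n}F_n$. Now $\sum_nF_n=p$, and $\sum_nS^{-n}F_n$ is the density after one step, which is also $p$. Hence $(I-S^{-1})\phi=0$. ∎

### A.4 Maximal acceptance and exact truncation

*Proof of Proposition 3.* For every measurable $A\subset\{p>0\}$, invariance gives
$$\int_AK(x,\{f(x)\})\,\pi(dx)\le\pi(f(A))=\int_Aw_1\,d\pi .$$
This proves the first claim. If $N\le1$, then $\phi\le G_1=F_1\le p$. By Lemma 1, $\phi=S^k\phi\le S^kp$ for all $k$. Hence $\phi\le\gamma_p$ and $v\le\bar g$. ∎

*Proof of Proposition 1.* Apply Theorem 1 on $X\times\mathbb Z$ to the map $(x,d)\mapsto(f(x),d+1)$ and the target $p(x)\mathbf 1\{0\le d\le L\}$. Its rewinding step is the stated procedure. This gives invariance, the average cost and the acceptance probability. Weights outside the window are zero and need no evaluation. The cost is thus at most $1+d\le L$ when $d<L$, and at most $L$ when $d=L$.

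For sharpness, take $f(x)=x+1$ and $p=\mathbf 1_{[0,M]}$ with $M>1$. An integrable periodic function vanishes, so Lemma 1 gives $v=0$. If $\alpha=\mathbb P(N=1)$ and $|N|\le L$, then $0\ge\alpha-L(1-\alpha)$, that is, $\alpha\le L/(L+1)$. Meanwhile $\int a\,d\pi=1-1/M\to1$. ∎

### A.5 Arbitrary proposals

Let $A^\pm=\alpha^\pm Q^\pm$ be the sub-Markov kernels of accepted moves, and let $a^\pm=A^\pm1$. The two marginals of $\Lambda$ are
$$a^+\pi=\pi A^-,\qquad \pi A^+=a^-\pi .$$
In particular, $\pi(A^-)^n$ decreases to a measure $\pi_\infty$ with $\pi_\infty A^-=\pi_\infty$. Comparing total masses gives $(1-a^-)\pi_\infty=0$.

The mass rejected by the forward test is $\rho=\pi-\pi A^-$. The $(n+1)$-st backward proposal is made from the sub-probability measure $\rho(A^-)^n$, and $\sum_{n\ge0}\rho(A^-)^n=\pi-\pi_\infty$. So the expected number of backward proposals is at most one. The output has law
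$$\pi A^++(1-a^-)(\pi-\pi_\infty)=a^-\pi+(1-a^-)\pi=\pi .$$

For the stated choice of $Q^-$, we have $\Lambda(dx,dy)=(\pi Q^+\wedge\pi)(dy)\,Q^-(y,dx)$, which has mass $1-\|\pi Q^+-\pi\|_{\rm TV}$. In any invariant procedure, the proposal and the output form a coupling of $\pi Q^+$ and $\pi$. They cannot agree with a larger probability. ∎

### A.6 Gluing two targets

Assume the hypotheses of Theorem 3 and fix the rule. Write $F_n[r]$, $G_n[r]$, $\phi[r]$ and $D(r)$ for the quantities of Appendix A.3 when the target is $r$. Set them to zero if $\int r=0$. The budget condition reads
$$D(r)\le C\int r.\tag{3}$$
The rule queries only the orbit of $x$. Therefore
$$F_n[r\mathbf 1_Y]=\mathbf 1_YF_n[r]\quad\text{for every invariant set }Y.\tag{4}$$

In this subsection, $q$ is an invariant probability density and $\nu=q\lambda$. We let $Y$ be an invariant set equal to $\{q>0\}$ up to a null set. The measure $\nu$ has no atoms, because it is finite and invariant and almost every orbit is infinite. We will use repeatedly that if $Z_m\subset Y$ and $\nu(Z_m)\to0$, then $\int_{Z_m}|h|\to0$ for every integrable $h$.

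**Lemma 2 (Long blocks).** *There are sets $B_m\subset Y$, with complements $B_m'=Y\setminus B_m$, such that*

- *(i) $f^m(B_m)\subset B'_m$;*
- *(ii) $\nu(B_m\triangle f^k(B_m))\le|k|/m$ for all $k$;*
- *(iii) $\int_{B_m}h\to\frac12\int_Yh$ for every integrable $h$.*

*Proof.* Rokhlin's lemma (see Halmos, 1956) applies to any aperiodic measure-preserving automorphism of a standard probability space. It provides a set $E$ such that $E,f(E),\dots,f^{2m-1}(E)$ are disjoint and cover $Y$ up to $\nu$-measure $1/m$. Let $B_m$ be the union of the first $m$ of these sets. Then (i) holds. Each set has measure at most $1/(2m)$, which gives (ii) for $k=1$, and hence for all $k$.

For (iii), we must show that $\int_{B_m}e\,d\nu\to\frac12\int e\,d\nu$ for $e\in L^1(\nu)$. If $e\circ f=e$, then $B_m$ and $f^m(B_m)$ carry equal integrals, and their union has measure tending to one. If $e=l-l\circ f$ with $l$ bounded, then the integral tends to zero by (ii). Sums of these two kinds of functions are dense in $L^2(\nu)$, since a function orthogonal to all $l-l\circ f$ is invariant. They are therefore dense in $L^1(\nu)$, and (iii) follows. ∎

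**Lemma 3 (Cost of gluing).** *Let $p_0$, $p_1$ and $r_m$ be nonnegative, zero outside $Y$, and bounded by one integrable function $\bar p$. Suppose that $r_m=p_0$ on $B_m\setminus Z_m$ and $r_m=p_1$ on $B'_m\setminus Z_m$, where $\nu(Z_m)\to0$. Then*
$$\liminf_{m\to\infty}D(r_m)\ \ge\ \tfrac12\Big(D(p_0)+D(p_1)+\big\|\phi[p_0]-\phi[p_1]\big\|\Big).$$

*Proof.* We first show that, for each fixed $n$,
$$\big\|F_n[r_m]-\mathbf 1_{B_m}F_n[p_0]-\mathbf 1_{B'_m}F_n[p_1]\big\|\to0.\tag{5}$$
Let $\varepsilon_{j,\ell}(x)$ be the probability that the rule, run on $p_j$ from $x$, fails to halt using only queries with $|k|\le\ell$. By exactness and dominated convergence, $\int p_j\varepsilon_{j,\ell}\to0$ as $\ell\to\infty$.

Suppose that $f^k(x)\in B_m\setminus Z_m$ for all $|k|\le\ell$. Run the rule on $r_m$ and on $p_0$ with the same random numbers. The outputs agree except with probability $\varepsilon_{0,\ell}(x)$, so the integrand in (5) is at most $p_0\varepsilon_{0,\ell}$ at $x$. The same holds for $B'_m$ and $p_1$. By (ii) and the invariance of $\nu$, the remaining points of $Y$ have $\nu$-measure tending to zero. There the integrand is at most $\bar p$. Letting $m\to\infty$ and then $\ell\to\infty$ proves (5).

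For integrable $h$ and fixed $i$, we have $S^i(\mathbf 1_{B_m}h)=\mathbf 1_{f^{-i}(B_m)}S^ih$. By (ii), this differs from $\mathbf 1_{B_m}S^ih$ by $o(1)$ in norm, and likewise for $B'_m$. So (5) also holds with $G_n$ in place of $F_n$.

Let $D_L$ and $\phi_L$ denote the sums defining $D$ and $\phi$, restricted to $|n|\le L$. For every $r$, the triangle inequality gives
$$D(r)\ge D_L(r)+\big\|\phi[r]-\phi_L[r]\big\|.\tag{6}$$
Put $\eta_L=\sum_{j=0,1}\big(D(p_j)-D_L(p_j)\big)$, which tends to zero as $L\to\infty$. Fix $L$. By (5) for $G_n$ and by (iii),
$$D_L(r_m)\to\tfrac12\big(D(p_0)+D(p_1)-\eta_L\big).$$
By (5) for $G_n$, and by (6) applied to $p_0$ and $p_1$,
$$\big\|\phi[r_m]-\phi_L[r_m]\big\|\ge\int_{B_m}\big|\phi[r_m]-\phi[p_0]\big|+\int_{B'_m}\big|\phi[r_m]-\phi[p_1]\big|-\eta_L-o(1).$$
The second integrand is fixed by $S$, by Lemma 1. By (i), its integral over $B'_m$ is therefore at least its integral over $B_m$. So the two integrals sum to at least $\int_{B_m}|\phi[p_0]-\phi[p_1]|$, which tends to $\frac12\|\phi[p_0]-\phi[p_1]\|$ by (iii). Substitute these bounds into (6) for $r_m$, and let $L\to\infty$. ∎

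Apply the lemma with $p_0=r$, $p_1=0$ and $r_m=r\mathbf 1_{B_m}$. By (3) and (iii), $\limsup_mD(r_m)\le\frac C2\int r$. Hence every integrable $r\ge0$ vanishing outside $Y$ satisfies
$$2\|\phi[r]\|\le D(r)+\|\phi[r]\|\le C\int r.\tag{7}$$

### A.7 Optimal guaranteed speed

Normalize $\int p=1$, rescaling the inputs of the rule by the same constant. If $\phi[p]=0$, then $v(p)=0$, and both parts of Theorem 3 hold with $A=\varnothing$. Otherwise, Lemma 1 shows that $q=|\phi[p]|/\|\phi[p]\|$ is an invariant probability density. We use Appendix A.6 with this $q$.

*Part 1.* Add (7) for $p\mathbf 1_Y$ to (3) for $p\mathbf 1_{X\setminus Y}$. Since $\phi[p]$ vanishes outside $Y$, (4) gives $D(p)+\|\phi[p]\|\le C$, as required.

*Part 2.* For measurable $A\subset Y$ and $0<t<1$, put
$$p_A=\gamma_p\mathbf 1_A+p\mathbf 1_{Y\setminus A},\qquad V(t)=\sup\{D(p_A):\ \nu(A)=t\}\in[0,C].$$

Let $\nu(A)=s$ and $\nu(A')=t$. By Lemma 2(iii), the set $(A\cap B_m)\cup(A'\cap B'_m)$ has $\nu$-measure tending to $(s+t)/2$. Since $\nu$ has no atoms, a change on a set of vanishing measure turns it into a set $A_m$ of measure exactly $(s+t)/2$. Apply Lemma 3 with $p_0=p_A$, $p_1=p_{A'}$ and $r_m=p_{A_m}$. This gives
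$$\big\|\phi[p_A]-\phi[p_{A'}]\big\|\le2V\Big(\frac{s+t}2\Big)-D(p_A)-D(p_{A'}).\tag{8}$$

First take $s=t$. Along any maximizing sequence for $V(t)$, (8) shows that the fluxes are Cauchy in $L^1$. It also shows that their limit $\Phi(t)$ does not depend on the sequence. Passing to the limit in (8) for general $s$ and $t$, we obtain
$$\|\Phi(s)-\Phi(t)\|\le2V\Big(\frac{s+t}2\Big)-V(s)-V(t).\tag{9}$$

In particular, $V$ is midpoint concave. Being bounded, it is concave, and its right derivative $V'$ is finite on $(0,1)$. For $s<t$, the right side of (9) is at most $\frac{t-s}2\big(V'(s)-V'(t)\big)$. Divide $[s,t]$ into $k$ equal intervals and add these bounds. The derivatives telescope, so
$$\|\Phi(s)-\Phi(t)\|\le\frac{t-s}{2k}\big(V'(s)-V'(t)\big).$$
Letting $k\to\infty$ shows that $\Phi(t)$ does not depend on $t$.

We bound this common value by letting $t\to1$. By (7),
$$\|\Phi(t)\|\le\frac C2\Big(\int\gamma_p+\sup_{\nu(A)=t}\int_{Y\setminus A}p\Big),$$
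and the supremum tends to zero as $t\to1$. Hence $\|\Phi(t)\|\le\frac C2\int\gamma_p$ for every $t\in(0,1)$.

Now choose $t$ so small that $\pi(A)\le\delta$ whenever $A\subset Y$ and $\nu(A)=t$. A maximizing sequence for $V(t)$ contains a set $A$ with
$$\|\phi[p_A]\|\le\frac C2\int\gamma_p+\frac\delta2 .$$
The target $p'$ of the theorem equals $p_A$ on $Y$ and $p$ outside $Y$. By (4), $\phi[p']=\phi[p_A]$. Since $\gamma_p\le p'\le p$ and $S\gamma_p=\gamma_p$, we have $\gamma_{p'}=\gamma_p$. Finally, $\int p'\ge1-\delta\ge\frac12$, so
$$|v(p')|\le\frac{\|\phi[p']\|}{\int p'}\le\frac C2\,\bar g(p')+\delta .$$

*The converse.* By Theorem 1, each application of $R$ halts almost surely and preserves $\pi$. It costs at most two evaluations on average and has mean displacement $\bar g$. Summing over an independent number of applications with mean $C/2$ gives an exact rule with budget $C$ and speed $\frac C2\bar g$. ∎
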